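# Limits on identifying stability regions of SGD with non-quadratic regression losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rates at which stochastic gradient descent (SGD) contracts in $p$-th moment over $\ell$ steps can be estimated from data when the lag $\ell$ is fixed. Long-run stability, however, is decided at infinite lag. We show that uniform estimation at infinite lag is impossible for every non-quadratic regression loss whose second derivative is continuous, positive, and has finite positive limits at $\pm\infty$. The same holds for every asymmetric expectile loss. For each such loss, each $p>1$ and each dimension $d\ge2$, there is a fixed class of bounded, strongly convex problems on which every estimator of the edge of stability has worst-case error bounded away from zero, whatever the sample size $n$. This bound applies at all lags $\ell\ge C\log n$. For smooth losses on compact domains, we deduce that testing contraction at lag $\ell$ takes $e^{\Theta(\ell)}$ samples. Within this family of losses, least squares is the only one whose infinite-lag mean-square edge admits a uniformly consistent estimator.

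## 1 Introduction

With a constant learning rate, SGD is a Markov chain. Much of its statistical theory rests on geometric moment contraction, which asks that two runs fed the same data approach each other exponentially fast [9, 16]. Whether they do depends on the unknown law of the data. Goldreich, Bonnerjee, Lei, Li and Wu [6] turned this into an estimation problem. Their *maximal expansion parameter* $L_p^\ell(\gamma)$ is the worst $p$-th moment expansion over $\ell$ steps. Their *edge of stability* $\gamma_\ell$ is the first learning rate at which this parameter reaches one. For fixed $\ell$, they estimate both at the rate $\log n/\sqrt n$.

A fixed lag can be conservative. The experiments in [6] show the stable region growing with $\ell$, and the limiting threshold $\gamma_\infty$ is defined there as the zero crossing of a Lyapunov exponent. One would like to increase the lag with the sample size until the estimator reaches $\gamma_\infty$. We show that, for a broad family of non-quadratic losses, no estimator can go beyond logarithmic lags with a uniform guarantee.

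### 1.1 Main Contributions

Throughout, $p>1$, $d\ge2$, and the loss belongs to the family in Assumption 2.1.

**Fragility of contraction at long lags.** Our main construction shows that very rare, bounded observations can turn contraction into expansion.

**Theorem 1.1** (Theorem 3.1, informal)**.** *For every non-quadratic loss in the family, there are pairs of data laws at arbitrarily small total variation distance $\eta$ with the following property. On a fixed interval of learning rates, and at all lags $\ell\ge C\log(1/\eta)$, one law has $L_p^\ell\le e^{-c\ell}$ and the other has $L_p^\ell\ge e^{c\ell}$. The bounds on the data and the strong convexity constant do not depend on $\eta$.*

**A lower bound for every estimator.** These laws cannot be told apart from $n\ll1/\eta$ observations.

**Theorem 1.2** (Theorem 4.1, informal)**.** *For every non-quadratic loss in the family, there is a fixed class of bounded, strongly convex problems on which the minimax error for $\gamma_\ell$ is at least a constant whenever $C\log n\le\ell\le\infty$.*

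**Sharpness and the role of least squares.** For smooth losses on compact domains, the estimator of $L_p^\ell$ in [6] remains accurate up to lag $c\log n$. Its range of lags is therefore optimal up to a constant factor (Proposition 3.3). Together with known facts about random matrices, our lower bound also characterizes the quadratic loss (Corollary 4.2).

**The mechanism.** One coordinate of the parameter acts as a slow clock. While the clock passes through a certain window, a second coordinate is unstable. Under the first law the passage lasts about $\log(1/\eta)$ steps, so the expansion is transient. Under the second law, rare observations wind the clock back. Rewinding has probability of order $\eta^2$, but the expansion gained before the next rewinding is a larger power of $1/\eta$. Most of the work is to build this system from an arbitrary non-quadratic loss, and to prove that the first law contracts from every starting point.

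**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_i$ for the coordinate vectors. We set $\operatorname{sgn}0=+1$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $\ell$ or $\eta$.

## 2 Edge of stability: preliminaries

An observation $\xi=(z,b)$ consists of a covariate $z\in\mathbb R^d$ and a response $b\in\mathbb R$. Its loss is $\phi(z^\top\theta-b)$, so an SGD step is
$$F^\gamma_\xi(\theta)=\theta-\gamma\,\phi'(z^\top\theta-b)\,z .$$
For i.i.d. $\xi_i\sim P$, write $F^\gamma_{j:i}=F^\gamma_{\xi_j}\circ\dots\circ F^\gamma_{\xi_i}$.

**Assumption 2.1** (Loss)**.** We have $\phi'(0)=0$, $m:=\inf\phi''>0$ and $\sup\phi''\le1$. In addition, one of the following holds:

1. $\phi\in\mathcal C^2$, and $\phi''(r)$ has limits $M_\pm$ as $r\to\pm\infty$.
2. $\phi(r)=M_{\operatorname{sgn}r}\,r^2/2$ is an expectile loss.

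The conditions $\phi'(0)=0$ and $\phi''\le1$ are normalizations. They can be arranged by shifting the responses and rescaling $\gamma$.

**Assumption 2.2** (Domain and data)**.** The domain $\mathcal D$ is either $\mathbb R^d$ or a compact convex set with nonempty interior. The data law belongs to the class $\mathcal P(R,\mu)$ of laws for which $|z|,|b|\le R$ almost surely, $\mathbb Ezz^\top\succeq\mu\,\mathrm{Id}$, and the population minimizer lies in $\mathcal D$.

On this class the population objective is $m\mu$-strongly convex and every stochastic gradient is $R^2$-Lipschitz. If $\phi''$ is Lipschitz, the sample Hessians are uniformly Lipschitz too. Our lower bounds therefore use neither heavy tails nor degenerating constants.

**Definition 2.3** (following [6])**.** Set
$$L_p^\ell(\gamma;P)=\sup_{\theta\ne\theta'\in\mathcal D}\frac{\mathbb E|F^\gamma_{\ell:1}(\theta)-F^\gamma_{\ell:1}(\theta')|^p}{|\theta-\theta'|^p},\qquad \lambda_p(\gamma;P)=\limsup_{\ell\to\infty}\frac1\ell\log L_p^\ell(\gamma;P),$$
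$$\gamma_\ell(P)=\inf\{\gamma>0:L_p^\ell(\gamma;P)\ge1\},\qquad\gamma_\infty(P)=\inf\{\gamma>0:\lambda_p(\gamma;P)\ge0\}.$$

When $\mathcal D=\mathbb R^d$, conditioning on the first $\ell$ steps gives $L_p^{\ell+k}\le L_p^\ell L_p^k$, so the upper limit is a limit. We use submultiplicativity only for this domain.

## 3 Theoretical results on maximal expansion parameters

Our main result compares a data law with a small contamination of it.

**Theorem 3.1.** *Let $\phi$ be non-quadratic and satisfy Assumption 2.1. Let $p>1$, $d\ge2$, and let $\mathcal D$ be as in Assumption 2.2. There are constants $\bar\gamma>1$ and $R,\mu,c,C,\eta_0>0$ such that the following holds.*

*For each $\eta\in(0,\eta_0]$ there are laws $P$ and $P'=(1-\eta)P+\eta Q$ in $\mathcal P(R,\mu)$, with $Q$ supported on two points, such that for all $\ell\ge C\log(1/\eta)$,*
$$L_p^\ell(\gamma;P)\le e^{-c\gamma\ell}\qquad\text{for all }\gamma\in(0,\bar\gamma],\tag{1}$$
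$$L_p^\ell(\gamma;P')\ge e^{c\ell}\qquad\text{for all }\gamma\in[1,1+c].\tag{2}$$
*If $M_+=M_-<\phi''(0)$, then $\bar\gamma$ may be any number in $(1,\phi''(0)/M_+)$.*

**Remark 3.2.** The order $\log(1/\eta)$ cannot be reduced. A coupling makes the first $\ell$ observations under the two laws agree with probability at least $1-\ell\eta$. For bounded $\gamma$, the two expansion parameters therefore differ by at most $\ell\eta C^\ell$.

The estimator of [6], computed from $n+\ell-1$ observations, is
$$\widehat L_p^{\ell,n}(\gamma)=\sup_{\theta\in\mathcal D,\ |u|=1}\ \frac1n\sum_{i=1}^n\big|\nabla F^\gamma_{i+\ell-1:i}(\theta)u\big|^p .$$
To compare it with the lower bound, consider testing $L_p^\ell(1;P)\le1/2$ against $L_p^\ell(1;P)\ge2$ over $\mathcal P(R,\mu)$. Let $n^*(\ell)$ be the least sample size at which some test has both error probabilities at most $1/3$.

**Proposition 3.3.** *In the setting of Theorem 3.1, suppose also that $\mathcal D$ is compact and $\phi''$ is Lipschitz. For each compact interval $\Gamma\subset(0,\infty)$ there is $C$ such that*
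$$\sup_{P\in\mathcal P(R,\mu)}\mathbb E\sup_{\gamma\in\Gamma}\big|\widehat L_p^{\ell,n}(\gamma)-L_p^\ell(\gamma;P)\big|\le C^\ell/\sqrt n.\tag{3}$$
*Moreover, $e^{c\ell}\le n^*(\ell)\le e^{C\ell}$ for all large $\ell$.*

Bound (3) is a standard empirical process estimate with the lag tracked explicitly. The new content is that no procedure avoids the exponential dependence on $\ell$.

## 4 Edge of stability: limits of estimation

The two laws of Theorem 3.1 have edges separated by $\bar\gamma-1$, which yields a minimax lower bound.

**Theorem 4.1.** *Under the hypotheses and with the constants of Theorem 3.1, let $n\ge\eta_0^{-1/2}$ and $2C\log n\le\ell\le\infty$. Every estimator $\widehat\gamma$ based on $n$ i.i.d. observations satisfies*
$$\sup_{P\in\mathcal P(R,\mu)}\mathbb P_P\Big(|\widehat\gamma-\gamma_\ell(P)|\ge\frac{\bar\gamma-1}2\Big)\ge\frac12-\frac1{2n}.$$

The obstruction is not a Lyapunov exponent that merely grazes zero. By (1) and (2), the two exponents have opposite signs and stay away from zero on a fixed interval of learning rates.

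Call a functional of $P$ *uniformly estimable* if, for every $R$ and $\mu$, some sequence of estimators converges to it in probability uniformly over $\mathcal P(R,\mu)$.

**Corollary 4.2.** *Let $d\ge2$ and let Assumptions 2.1–2.2 hold.*

1. *For $p=2$, the edge $\gamma_\infty$ is uniformly estimable if and only if $\phi$ is quadratic.*
2. *For each $p>1$, the growth factor $e^{\lambda_p(1;\,\cdot)}$ is uniformly estimable if and only if $\phi$ is quadratic.*

The "if" directions follow from published results [4, 11, 12]. The "only if" directions are new.

## 5 Examples

**Expectile regression.** The nonlinear experiments of [6] use the expectile loss with curvatures $0.2$ and $0.8$. Theorem 4.1 applies to it. It also applies to every other pair of distinct curvatures, however close.

**A smooth Huber-type loss.** Let $\phi(r)=\frac m2r^2+(1-m)\log\cosh r$ with $0<m<1$. Then $\phi''$ is Lipschitz, $\phi''(0)=1$ and $M_\pm=m$. Theorem 3.1 gives statistically indistinguishable problems whose edges differ by at least any prescribed factor below $1/m$. The uncertainty in the learning rate can thus be nearly as large as the condition number of the scalar loss.

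## 6 Conclusions and Discussion

For the losses considered here, the finite-lag approach of [6] cannot be extended uniformly to the Lyapunov threshold unless the loss is quadratic. In the smooth case, its estimator already reaches the largest possible order of lag.

These are worst-case statements. The hard laws vary with $n$ inside a fixed class, so consistency at each fixed law is not excluded. Instability here means expansion between coupled runs, as in Definition 2.3, and we do not claim that the iterates diverge. Our proof does not cover $p=1$, $d=1$, or losses whose curvature vanishes at infinity.

---

The appendix reviews earlier work in §A, defines the two laws in §B, and gives the proofs in §C–§D.

## A Related Literature

The closest work is [6], which introduces the estimation problem and proves upper bounds at fixed lag. We are not aware of an earlier statistical lower bound for this problem with non-quadratic losses.

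For least squares, the mean-square threshold has an exact expression in terms of moments of the data [4, 12]. Other moments have been studied through random matrix products [3, 7]. Morris [11] proves that moment Lyapunov exponents of such products depend continuously on the law, extending a theorem of Feng and Shmerkin. For nonlinear random maps, Barrientos and Malicet [2] show that a negativity condition on Lyapunov exponents is open. Theorem 3.1 concerns the size of such a neighbourhood for moment contraction: it need not be bounded below, even at a fixed contraction rate.

Several of our tools are classical. The statistical step is Le Cam's two-point method, in the spirit of [1, 5]. That a small feedback can turn a long transient into an instability is familiar for non-normal operators [14]. The scalar example in §C.1 adapts the snap-back repeller of [10], and §C.3 uses the graph transform of hyperbolic dynamics [8].

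## B Detailed Construction

### B.1 A scalar design

A scalar observation $(a,b)$, which we call a *letter*, acts at $\gamma=1$ by $y\mapsto y-a\phi'(ay-b)$. For a word $W$, let $\Phi_W$ be the composition of its letters. For large $|y|$, a step with learning rate $\gamma$ is approximately
$$f_a^\gamma(y)=(1-\gamma a^2M_{\operatorname{sgn}(ay)})\,y .$$
The next lemma gives a design that contracts far away but expands on a bounded interval. It is the only place where we use that $\phi$ is non-quadratic.

**Lemma B.1.** *Under the hypotheses of Theorem 3.1, there are $\bar\gamma>1$ and a finitely supported law $\nu$ on letters with $a\ne0$ such that the following hold.*

**(S)** *There are $h_\pm>0$ and $\varrho\in(0,1)$ such that $h(y)=h_{\operatorname{sgn}y}|y|$ satisfies $\mathbb E_\nu h(f_a^{\bar\gamma}(y))^p\le\varrho\,h(y)^p$ for all $y$.*

**(U)** *There are a compact interval $I$, a set $\mathcal W$ of words of common length $K$ and total probability $q$, and $\Lambda>1$ with $q\Lambda^{p-1}>1$. For each $W\in\mathcal W$ there is a compact interval $I_W\subset I$ such that $I\subset\operatorname{int}\Phi_W(I_W)$ and $|\Phi_W'|\ge\Lambda$ on $I_W$. Also, $\phi''$ is continuous at every residual met by $W$ when started in $I_W$.*

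*If $M_+=M_-<\phi''(0)$, any $\bar\gamma\in(1,\phi''(0)/M_+)$ can be used.*

### B.2 The two laws

Let $x$ and $y$ be the first two coordinates of $\theta$. For small $\delta,\varepsilon>0$, call $s=\varepsilon x$ the *clock*. We use four types of observations.

| Type | Covariate | Response |
|---|---|---|
| slow | $\delta e_1$ | $0$ |
| active | $\varepsilon\omega e_1+ae_2$ | $b+\omega$ |
| anchor | $(2\bar\gamma)^{-1/2}e_i$, with $i\ne2$ uniform | $0$ |
| auxiliary | $a'e_2$ | $a'v$ |

For an active observation, $(a,b)\sim\nu$, and the independent *gain* $\omega$ has $\log\omega$ uniform on $[0,\Omega]$. Its residual is
$$r=ay-b+\omega(s-1).\tag{4}$$
Thus $y$ follows the scalar design when $s=1$. Away from $s=1$, the gains will destroy the expansion in (U).

An auxiliary observation is drawn uniformly from a finite list. The list contains one *contractor*, with $a'=1/2$ and $v=0$. It also contains *expanders*, with $a'=\sqrt{3/m}$ and centres $v$ in a grid of $[-1,1]$ that includes $0$ and has mesh at most $m/6$. Define
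$$P^0=(1-w_1)\big[(1-w_0)\,\text{slow}+w_0\,\text{active}\big]+w_1\,\text{anchor},\qquad P=(1-w_2)P^0+w_2\,\text{auxiliary}.$$

The law $Q$ is uniform on two observations with response zero. The *transfer* has covariate $(e_1+e_2)/2$. The *corrector* has covariate $\alpha e_1$, where
$$(\alpha^2M_+-1)(\alpha^2M_--1)=1+\beta/2\tag{5}$$
and both factors are positive.

**Order of the constants.** Put $R_0^2=1+3/m+\max_\nu a^2$, $\gamma_0=R_0^{-2}$ and $G=1+\bar\gamma R_0^2$. For small $\delta,\varepsilon$, all covariates under $P$ have norm at most $R_0$. Every step with $\gamma\le\bar\gamma$ is then $G$-Lipschitz.

Choose $w_0$ so that $1/w_0$ is an integer and $w_0G^p\le1/8$. Concatenating $j$ words preserves (U), with $(K,q,\Lambda)$ replaced by $(jK,q^j,\Lambda^j)$. With $N=K/w_0$, we may therefore assume
$$\Lambda\ge8,\qquad q(\Lambda/2)^{p-1}\ge32(N+1).\tag{6}$$
Set $w_1=1/(8N)$. The constants $\Omega$ and $w_2\le w_1$ are fixed in Lemma C.1, and then $\beta\le1/10$ is fixed in §C.3. Only $\delta$ and $\varepsilon$ depend on $\eta$:
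$$\delta^2=\frac{\beta}{50(N+2)\log_2(1/\eta)},\qquad\varepsilon=e^{-C_*/\delta^2}.\tag{7}$$
Here $C_*$ is a large constant fixed in §C.2. We always take $\eta$ sufficiently small.

Both laws have uniformly bounded support. The anchors and auxiliary observations give $\mathbb Ezz^\top\succeq\mu\,\mathrm{Id}$ for a fixed $\mu>0$. By strong convexity, the minimizer $\theta^*$ for $P$ is bounded, and the minimizer for $P'$ is within $O(\eta)$ of it.

Adding $z^\top u$ to every response translates the dynamics by $u$. A bounded translation therefore puts $\theta^*$ at a fixed interior point of $\mathcal D$, and both laws then belong to a fixed class $\mathcal P(R,\mu)$. We keep the untranslated coordinates, in which $\mathcal D$ contains a ball of fixed radius about $\theta^*$.

## C Proofs of §3

Theorem 3.1 follows from the construction above, the proof of (1) in §C.2, and the proof of (2) in §C.3.

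### C.1 Proof of Lemma B.1

Let $\bar M=(M_++M_-)/2$. If $m=\bar M$, then $M_+=M_-=m$ and $\phi\in\mathcal C^2$. The following cases are therefore exhaustive.

**Case 1: $M_+=M_-<\phi''(0)$.** Take the single letter $(a,0)$ with $2/\phi''(0)<a^2<2/(\bar\gamma M_+)$. Then (S) holds with $h=|\cdot|$. The origin is a repelling fixed point, so (U) holds with $K=q=1$ and a small interval about the origin.

**Case 2: $M_+=M_-=m=\phi''(0)$.** Let $\psi=(\phi')^{-1}$, and put $A(u)=(\psi(u)-\psi(-u))/u$ for $u>0$. Then $A(0+)=2/m$. Since $\psi'\le1/m$, with strict inequality somewhere, $A$ takes values below $2/m$. By the mean value theorem there is $u$ with $A(u)<2/m$ and $A'(u)<0$.

Take the single letter $(\sqrt{A(u)},0)$. It acts on its residual by $r\mapsto r-A(u)\phi'(r)$, which exchanges $\psi(u)$ and $\psi(-u)$. The multiplier of this two-cycle is
$$\Big(1-\frac{A(u)}{\psi'(u)}\Big)\Big(1-\frac{A(u)}{\psi'(-u)}\Big)=1-\frac{uA(u)A'(u)}{\psi'(u)\psi'(-u)}>1 .$$
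Hence (U) holds with $K=2$ and $q=1$. Property (S) holds with $h=|\cdot|$ and $1<\bar\gamma<2/(mA(u))$.

**Case 3: $m<\bar M$.** We balance slightly expanding reflections against many weak steps, which contract less near the origin than far away.

Choose a continuity point $r_0$ of $\phi''$ with $m_0:=\phi''(r_0)<\bar M$, and put $\chi=(\bar M-m_0)/2$. Choose $g>0$ small, set $\rho=(m_0+\chi)/g$, and then choose $\tau>0$ small, so that
$$(\rho+\tau)(e^{pg}-1)<p\bar M,\qquad\tau<(p-1)\chi/2 .\tag{8}$$
Choose $A>0$ so that $X_\pm:=A^2M_\pm-1>0$ and $X_+X_-=e^{2g}$. With $f=f_A^1$ and $h_\pm=\sqrt{X_\pm}$, we have $h\circ f=e^gh$.

For small $a>0$, put $B=a^{-1/2}$. Let $\nu$ give mass $\rho a^2$ to the *reflection* $(A,0)$ and mass $\tau a^2$ to the *kick* $(A,AB)$. Split the remaining mass equally between the *weak* letters $(\pm a,-r_0)$. For $y\neq0$ and small $a$, (8) gives
$$\frac{\mathbb E_\nu h(f^1_{\cdot}(y))^p}{h(y)^p}=1+a^2\big[(\rho+\tau)(e^{pg}-1)-p\bar M\big]+O(a^4)<1 .$$
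By continuity and homogeneity, (S) holds for some $\bar\gamma>1$ depending on $a$.

For (U), fix a large $t$ and let $K=\lfloor t/a^2\rfloor$. Let $\mathcal W$ consist of the words satisfying three conditions:

- There is exactly one kick. It precedes all reflections, and its position is $u/a^2$ with $u\le1$.
- The number $j$ of reflections satisfies $(m_0+\chi/2)t\le jg\le\bar Mt$.
- All partial sums of the signs of the weak letters have modulus at most $a^{-5/4}$.

As $a\to0$, the third condition has probability tending to one, by Kolmogorov's inequality. Kicks and reflections converge to independent Poisson processes of rates $\tau$ and $\rho$. In this limit the first condition has probability $\tau e^{-\tau t}\int_0^1e^{-\rho u}du$. The conditional probability of the second tends to one as $t\to\infty$. Hence $q\ge c_1e^{-\tau t}$ for large $t$ and sufficiently small $a$, with $c_1$ independent of $t$.

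Use the coordinate $v=y/B$. Uniformly on bounded sets, a weak letter acts by
$$v\mapsto v\mp a^{3/2}\phi'(r_0\pm a^{1/2}v)=(1-m_0a^2)v\mp a^{3/2}\phi'(r_0)+o(a^2),$$
with derivative $1-m_0a^2+o(a^2)$. On $\mathcal W$, the terms $\mp a^{3/2}\phi'(r_0)$ have partial sums $O(a^{1/4})$. By the discrete Gronwall inequality, a run of $i\le K$ weak letters is $o(1)$-close in $\mathcal C^1$ to multiplication by $e^{-m_0a^2i}$.

A reflection converges to $f(v)$, and a kick converges to $1+f(v-1)$. These convergences hold in $\mathcal C^1$ on compact sets avoiding $0$ and $1$, respectively. Since $f$ commutes with positive scalings, we compare $\Phi_W$ with
$$\bar\Phi(v)=e^{-m_0(t-u)}f^{j}\big(1+f(e^{-m_0u}v-1)\big),$$
where $f^j$ is the $j$-th iterate of $f$.

Put $v_*=1+1/X_+$ and $\bar I=[1,2e^{m_0}v_*]$. On the set $\{e^{-m_0u}v>1\}$, the argument of $f^j$ equals $-X_+e^{-m_0u}(v-e^{m_0u}v_*)$. Within this set, $\bar\Phi$ therefore vanishes at $e^{m_0u}v_*$ and is positive and affine on one side of that point. Its slope there has modulus at least $c_2e^{jg-m_0t}\ge c_2e^{\chi t/2}$, where $c_2$ depends only on $X_\pm$.

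For large $t$, some interval $\bar I_W$ on that side, within distance $1/(2X_+)$ of $e^{m_0u}v_*$, is thus mapped onto $[1/2,3e^{m_0}v_*]$. This interval lies in $\bar I$. The comparison trajectories from $\bar I_W$ are bounded, stay away from $1$ at the kick, and stay away from $0$ at reflections. These bounds, and the number of non-weak letters, depend only on $t$.

It follows that $B^{-1}\Phi_W(B\,\cdot)-\bar\Phi\to0$ in $\mathcal C^1(\bar I_W)$, uniformly over $\mathcal W$, as $a\to0$. All residuals met are then continuity points of $\phi''$. Take $I=B\bar I$, $I_W=B\bar I_W$ and $\Lambda=c_2e^{\chi t/2}/2$. By (8), $q\Lambda^{p-1}>1$ for large $t$. Fixing such a $t$, and then a small $a$, proves (U). □

### C.2 Proof of the contraction bound (1)

We first show that a fixed number of steps contracts outside a set $Z$ that is bounded in $(s,y)$. We then use the clock to limit the time spent in $Z$.

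Run two trajectories under $P$ with the same observations. Their difference evolves by
$$\theta_t-\theta_t'=J_t(\theta_{t-1}-\theta_{t-1}'),\qquad J_t=\mathrm{Id}-\gamma\kappa_tz_tz_t^\top .$$
Here $\kappa_t\in[m,1]$ is the average of $\phi''$ between the two residuals. If they coincide, we average over an adjacent unit interval.

If $\gamma\le\gamma_0$ and $|u|=1$, then $|J_tu|^2\le1-\gamma m(z_t^\top u)^2$. Thus $\mathbb E|J_tu|^p\le1-\gamma m\mu/2$, which gives (1) for these rates.

From now on let $\gamma\in[\gamma_0,\bar\gamma]$. We bound $L_p^\ell$ on $\mathbb R^d$, which also bounds it on $\mathcal D$. By subdividing a segment and applying Minkowski's inequality, it suffices to treat $|\theta_0-\theta_0'|\le G^{-\ell}/R_0$. The two residuals then differ by at most one up to time $\ell$.

Write $s_t,y_t$ for the coordinates of the first trajectory, $r_t$ for its residual at step $t$, and $S_t=1+|s_t|+|y_t|$. Non-active steps multiply $s$ by a factor in $[1/2,1]$. With $C$ depending on $\Omega$, we also have
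$$S_t\le CS_{t-1},\qquad |s_t-s_{t-1}|\le\bar\gamma\varepsilon^2e^\Omega|r_t|\le C\varepsilon^2S_{t-1}\ \text{ at active steps}.\tag{9}$$

**Lemma C.1.** *There are constants $k,\Omega,V_*$ and $0<w_2\le\min(w_1,G^{-p}/8)$ such that, for all small $\delta,\varepsilon$ and all $\gamma\in[\gamma_0,\bar\gamma]$,*
$$\mathbb E\|J_k\cdots J_1\|^p\le\tfrac12\quad\text{whenever}\quad\theta_0\notin Z:=\big\{\tfrac14\le s\le2^{k+1},\ |y|\le V_*(1+|s|)\big\}.$$

*Proof.* We first work under $P^0$. The constants will be chosen in the order $k$, $\zeta\in(0,1)$, $T>1$, $\Omega$, with $\varepsilon$ small depending on all of them.

An active $J_t$ is within $O(\varepsilon)$ of the diagonal matrix with second entry $\pi_t=1-\gamma\kappa_ta_t^2$ and other entries one. Put $\pi_t=1$ at other steps, and $\Pi=\pi_1\cdots\pi_k$. The anchors contract the remaining coordinates, so
$$\mathbb E\|J_k\cdots J_1\|^p\le\mathbb E|\Pi|^p+d\Big(1-\frac{w_1\gamma_0m}{2\bar\gamma d}\Big)^k+O(\varepsilon).\tag{10}$$
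Define
$$V_t=\min\Big\{\frac{|y_t|}{1+|s_t|},\ \frac1\varepsilon\Big\}.$$
Call an active step *far* if $V_{t-1}\ge T\omega_t$, and *near* if $V_{t-1}\le\omega_t/T$. Call it a *record* if its gain exceeds all earlier gains among these $k$ steps. Let $n_a$, $n_r$ and $n_b$ count the active steps, the records, and the active steps that are not far.

*Step 1: far steps contract.* At a far step, (4) gives $r_t=a_ty_{t-1}(1+O(1/T))$, and $|y_{t-1}|\ge T$. Hence, as $T\to\infty$, both $\pi_t$ and $y_t/y_{t-1}$ equal
$$1-\gamma a_t^2M_{\operatorname{sgn}(a_ty_{t-1})}+o(1),\tag{11}$$
uniformly in all other parameters. Since $h$ is Lipschitz and positively homogeneous,
$$|\pi_t|\,h(\operatorname{sgn}y_t)=h\big(f^\gamma_{a_t}(\operatorname{sgn}y_{t-1})\big)+o(1).$$
Convexity in $\gamma$ and (S) give $\mathbb E_\nu h(f_a^\gamma(y))^p\le(1-(1-\varrho)\gamma/\bar\gamma)h(y)^p$.

Put $\varrho_1=1-(1-\varrho)\gamma_0/(2\bar\gamma)$, and condition on all types and gains. Whether a step is far is then determined by the past. For large $T$, a far step multiplies $|\pi_1\cdots\pi_t|^ph(\operatorname{sgn}y_t)^p$ by at most $\varrho_1$ in conditional mean. Any other active step multiplies it by at most $C_1\varrho_1$, where $C_1=(G\max h_\pm/\min h_\pm)^p/\varrho_1$. Iterating gives a conditional mean of at most $C_1$ for $|\Pi|^p\varrho_1^{-n_a}C_1^{-n_b}$. The conditioning fixes $n_a$ and $n_r$, so
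$$\mathbb E\big[|\Pi|^p;\,n_b\le n_r\big]\le C_1\mathbb E\big[\varrho_1^{n_a}C_1^{n_r}\big]=C_1\mathbb E\Big[\varrho_1^{n_a}\prod_{i=1}^{n_a}\Big(1+\frac{C_1-1}i\Big)\Big].\tag{12}$$
The equality uses that record indicators of a continuous i.i.d. sequence are independent with means $1/i$ [13]. The product grows polynomially in $n_a$. Thus the right side of (12) tends to zero as $k\to\infty$, and it does not depend on $T$ or $\Omega$.

*Step 2: only records can fail to be far.* Let $E$ be the event that some active step is neither far nor near, or some gain is below $T$, or two gains have ratio in $[T^{-2},T^2]$. Each log-gain is uniform and independent of the past, so
$$\mathbb P(E)\le5k^2\log T/\Omega .$$
We claim that $n_b\le n_r$ on $E^c\cap\{|\Pi|\ge\zeta\}$. On this event every $|\pi_t|$ is at least $\zeta':=\zeta G^{-k}$. Put $\sigma=(\zeta'/4)^k$ and $V_*=Te^\Omega/\sigma$, and take $\varepsilon<1/V_*$.

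Non-active steps do not decrease $V_t$. At a far step, (11) gives $|y_t|\ge\zeta'|y_{t-1}|/2$ for large $T$. For small $\varepsilon$, (9) gives
$$1+|s_t|\le1+|s_{t-1}|+\varepsilon|y_{t-1}|\le2|y_{t-1}|/V_{t-1}.$$
Consequently
$$V_t\ge\zeta'V_{t-1}/4 .\tag{13}$$
If $V_0>V_*$, induction with (13) shows that every active step is far, and the claim follows.

Suppose instead that $V_0\le V_*$. Then $s_0\notin[1/4,2^{k+1}]$, because $\theta_0\notin Z$. By (9), each $s_t$ equals $s_0$ times a factor in $[2^{-k},1]$, up to an error $O(\varepsilon^2)(1+|s_0|)$. Thus $|s_t-1|\ge1/2$ for all $t\le k$, which implies $|s_t-1|\ge(1+|s_t|)/5$.

At a near step with $\omega_t\ge T$, (4) now gives $|r_t|\ge\omega_t(1+|s_{t-1}|)/6$ for large $T$. Therefore
$$|y_t|\ge\gamma_0m|a_t||r_t|-|y_{t-1}|\ge2c_3\,\omega_t(1+|s_{t-1}|),\qquad c_3=\gamma_0m\min\nolimits_\nu|a|/24 .$$
Also $1+|s_t|\le2(1+|s_{t-1}|)$ by (9), so $V_t\ge c_3\omega_t\ge V_{t-1}$.

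For large $T$, it follows that (13) holds at every step, and that $V_t\ge c_3\omega_t$ after every active step. If an active step $t$ is not a record, an earlier active step $u$ has $\omega_u>T^2\omega_t$. Then $V_{t-1}\ge\sigma c_3T^2\omega_t\ge T\omega_t$, provided $T\ge1/(\sigma c_3)$. So step $t$ is far, which proves the claim.

*Step 3: choice of constants.* The claim gives
$$\mathbb E|\Pi|^p\le\mathbb E\big[|\Pi|^p;\,n_b\le n_r\big]+\zeta^p+5G^{pk}k^2\log T/\Omega .$$
In view of (12), we can choose $k,\zeta,T,\Omega$ in turn so that (10) is at most $3/8$ for small $\varepsilon$. Finally, choose $w_2\le w_1$ with $kw_2G^{pk}\le1/8$. Sequences containing an auxiliary observation then add at most $1/8$ under $P$. □

We now finish the proof of (1). Put $D=(k+4)/(\gamma_0m\delta^2)$. Choose an integer $\ell_0=O(\delta^{-2})$ such that
$$G^{pk}\,8^{D+k}\,2^{-\lfloor\ell/k\rfloor}\le2^{-\ell/(2k)}\qquad\text{for all }\ell\ge\ell_0,$$
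and consider $\ell\in[\ell_0,2\ell_0]$.

After a visit to $Z$, (9) shows that all active steps up to time $\ell$ move $s$ by at most $\varepsilon^2C^{\ell_0}$ in total. We fix $C_*$ in (7) so that this is below $1/8$. After $D$ further slow steps we then have
$$|s|<2^{k+1}e^{-(k+4)}+\tfrac18<\tfrac14,$$
and $Z$ is not visited again up to time $\ell$.

Divide time into blocks of length $k$. By the preceding paragraph, the blocks that start in $Z$ contain at most $D+k$ slow steps in total. Discount each such slow step by a factor $1/8$. Within these blocks, the conditional mean of the discounted $\|J_t\|^p$ is at most
$$\tfrac18+w_0G^p+w_1+w_2G^p\le\tfrac12 .$$
Lemma C.1 applies to the other blocks. Every complete block thus contributes a factor at most $1/2$ in conditional mean. Removing the discounts gives
$$\mathbb E\|J_\ell\cdots J_1\|^p\le G^{pk}\,8^{D+k}\,2^{-\lfloor\ell/k\rfloor}\le2^{-\ell/(2k)} .$$

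Every integer $\ell\ge\ell_0$ is a sum of integers in $[\ell_0,2\ell_0]$. Submultiplicativity on $\mathbb R^d$ therefore gives $L_p^\ell(\gamma;P)\le2^{-\ell/(2k)}$ for all $\ell\ge\ell_0$. Since $\ell_0=O(\log(1/\eta))$, this proves (1). □

### C.3 Proof of the expansion bound (2)

We follow a curve that is repeatedly stretched across $I$, using correctors to keep the clock near one. All observations used here act only on $(x,y)$. Let $\gamma\in[1,1+c_0]$, where $c_0\le\min(\beta,\bar\gamma-1)$ is fixed in Step 2. A *graph* is a curve on which $x$ is a function of $y$.

*Step 1: good blocks.* Call $N$ consecutive observations a *good block* if $N-K$ of them are slow and the other $K$ are active, with letters spelling a word $W\in\mathcal W$. Under $P'$, all $N$ observations are slow or active with probability at least $1/2$. The mode of the binomial law with parameters $N,w_0$ is $K$, and it has probability at least $1/(N+1)$. Hence a block is good with probability at least $q/(2(N+1))$.

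Start a good block at a point with $y\in I_W$ and $|s-1|\le\beta$, and let $\beta,\delta,\varepsilon\to0$. By (4) and the continuity condition in (U), the final $y$-coordinate converges to $\Phi_W(y)$. The Jacobian in $(x,y)$ converges to $\operatorname{diag}(1,\Phi_W'(y))$. Both limits are uniform over good blocks and over $|\gamma-1|\le\beta$.

Since $\Lambda\ge8$, we can therefore fix $\beta\le1/10$ so that the following holds for small $\delta,\varepsilon$:

> (G) For every good block, each 2-Lipschitz graph over $I$ in the strip $|s-1|\le\beta$ has a subarc that is mapped onto a 1-Lipschitz graph over $I$. The induced map of $y$-coordinates is monotone, and its derivative has modulus at least $\Lambda/2$ almost everywhere.

*Step 2: rewinding the clock.* In this strip, $x$ has order $1/\varepsilon$. By (5), we can fix $c_0>0$ so that two consecutive correctors multiply $x$, and differences in $x$, by factors in $[1+0.4\beta,1+0.6\beta]$.

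The *level* of a graph is the minimum of $s$ on it. Call a graph over $I$ *admissible* if it is 1-Lipschitz and its level is within $0.6\beta$ of one. The clock varies by only $O(\varepsilon)$ along such a graph.

A *round* consists of $N+2$ observations. If the current level is below $1-\beta/2$, we prescribe two correctors followed by a good block. Otherwise we prescribe two slow observations followed by a good block. The round *succeeds* if this prescription is met, and (G) then supplies the next graph.

Apart from the correctors, a successful round lowers the level by an amount in $[0,5(N+2)\delta^2]$. Indeed, it contains at least one slow step, each slow step lowers $s$ by between $m\delta^2/2$ and $4\delta^2$, and all other changes are $O(\varepsilon)=o(\delta^2)$. A round with correctors ends at a level in $[1-0.3\beta,1+0.1\beta]$. Successful rounds therefore preserve admissibility. By (7), consecutive corrections are separated by at least
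$$H=\frac{0.2\beta}{5(N+2)\delta^2}=2\log_2(1/\eta)$$
rounds.

A slow observation has probability at least $1/2$. The conditional success probability of a round is thus at least $q_1:=q/(8(N+1))$, or at least $q_1\eta^2$ when correctors are prescribed. Any $i$ successful rounds contain at most $1+i/H$ corrections. Hence the first $i$ rounds all succeed with probability at least
$$q_1^i\,\eta^{2+2i/H}=\eta^2(q_1/2)^i .$$

Fix an admissible initial graph. Let $Y_i(y)$ be the second coordinate, after $i$ rounds, of its point at height $y$. If all rounds succeed, $Y_i$ maps a subinterval monotonically onto $I$ with $|Y_i'|\ge(\Lambda/2)^i$. A change of variables then gives $\int_I|Y_i'|^p\ge|I|(\Lambda/2)^{i(p-1)}$. By (6),
$$\mathbb E\int_I|Y_i'(y)|^p\,dy\ \ge\ |I|\,\eta^2\,2^i .\tag{14}$$

*Step 3: reaching an admissible graph from $\mathcal D$.* For $\gamma\in[1,2]$, the contractor has difference quotients in $[1/2,1-m/4]$. Each expander has difference quotients in $[-6/m,-2]$.

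If $|y|\le1$, some expander keeps $y$ in $[-1,1]$. To see this, regard the image of $y$ as a function of the centre $v$. This function is $(6/m)$-Lipschitz and has a zero between $v=0$ and $v=y$, so the nearest grid centre works.

Choose a bounded point $\theta_0$ with $|y_0|\ge c$ such that a ball of fixed radius about $\theta_0$ lies in $\mathcal D$. Apply the following observations, with stopping rules determined by the orbit of $\theta_0$.

1. Apply the expander with centre $0$ until $y\le-16/(m\varepsilon)$. This takes $n_1\asymp\log(1/\varepsilon)$ steps and leaves $|y|=O(1/\varepsilon)$.
2. Apply the transfer once. Now $2\le s\le C$ and $|y|=O(1/\varepsilon)$.
3. Apply slow observations until $s\le1$. This takes $O(\delta^{-2})$ steps and leaves $s\ge1-2\delta^2$.
4. Apply the contractor until $|y|\le1$. This takes $n_2=O(\log(1/\varepsilon))$ steps.
5. Apply $n_2$ expanders, each chosen to keep $|y|\le1$.

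By (7), this deterministic sequence has length $\ell_1=O(\log(1/\eta))$ and probability at least $\eta^C$.

Follow the line through $\theta_0$ in direction $e_2$. The transfer sends a difference $(0,\Delta)$ to $(-\gamma\kappa/4,\,1-\gamma\kappa/4)\Delta$ for some $\kappa\in[m,1]$, so it produces a 1-Lipschitz graph. The third stage shrinks differences in $x$, and the fifth makes up for the contraction of differences in $y$ during the fourth.

The final image is therefore a 1-Lipschitz graph over $\mathbb R$, and differences in $y$ have grown by a factor at least $2^{n_1-1}$. The part of this graph over $I$ is admissible. Its preimage is a segment $\Sigma$ within distance $O(2^{-n_1})$ of $\theta_0$. Thus $\Sigma\subset\operatorname{int}\mathcal D$ and $|\Sigma|\le1$.

*Step 4: conclusion.* For $\ell\ge\ell_1$, write $\ell=\ell_1+i(N+2)+j$ with $0\le j<N+2$. Let $Y(y)$ be the second coordinate of $F^\gamma_{\ell:1}$ along $\Sigma$. This function is Lipschitz, and Fatou's lemma applied to its difference quotients gives
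$$L_p^\ell(\gamma;P')\ \ge\ \mathbb E\int_\Sigma|Y'(y)|^p\,dy .$$
Restrict to the event that the first $\ell_1$ observations are those of Step 3 and the last $j$ are slow. The initial observations expand differences in $y$, and the final ones leave $y$ unchanged. A change of variables and (14) now yield
$$L_p^\ell(\gamma;P')\ \ge\ \eta^{C}\,2^{-(N+2)}\,|I|\,\eta^2\,2^i .$$
This is at least $e^{c\ell}$ for all $\ell\ge C'\log(1/\eta)$, which proves (2). □

### C.4 Proof of Proposition 3.3

By [6, Lemma 2.4] applied to the composite map,
$$L_p^\ell(\gamma;P)=\sup_{\theta\in\mathcal D,\ |u|=1}\mathbb E|\nabla F^\gamma_{\ell:1}(\theta)u|^p .$$
Iterates started in $\mathcal D$ have size at most $C^\ell$. By the chain rule, $|\nabla F^\gamma_{\ell:1}(\theta)u|^p$ is therefore bounded by $C^\ell$ and is $C^\ell$-Lipschitz in $(\theta,u,\gamma)$.

We use the following maximal inequality [15, Example 19.7 and Corollary 19.35]. Suppose a family of functions is indexed by a fixed compact Euclidean set, is bounded by $B$, and is $B$-Lipschitz in the index. Then the supremum of the modulus of its centred sum over $n$ i.i.d. variables has expectation at most $CB\sqrt n$.

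The windows in $\widehat L_p^{\ell,n}$ split into $\ell$ i.i.d. groups according to their starting index modulo $\ell$. Applying the inequality to each group proves (3).

Comparing $\widehat L_p^{\ell,n}(1)$ with one and using Markov's inequality gives $n^*(\ell)\le e^{C\ell}$. Conversely, apply Theorem 3.1 with $\eta=e^{-\ell/C}$. For large $\ell$, the laws $P$ and $P'$ satisfy the two respective hypotheses. Their $n$-fold products are within total variation distance $n\eta$, so a successful test needs $n\eta\ge1/3$. □

## D Proofs of §4

### D.1 Proof of Theorem 4.1

Apply Theorem 3.1 with $\eta=n^{-2}$. For all the stated lags, including $\ell=\infty$, we have $\gamma_\ell(P)\ge\bar\gamma$ and $\gamma_\ell(P')\le1$. The event $\{\widehat\gamma\ge(1+\bar\gamma)/2\}$ entails an error of at least $(\bar\gamma-1)/2$ under $P'$. Its complement entails such an error under $P$. The two sample laws are within total variation distance $1/n$, so the two error probabilities sum to at least $1-1/n$. □

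### D.2 Proof of Corollary 4.2

If $\phi$ is non-quadratic, Theorem 4.1 rules out uniform estimation of $\gamma_\infty$. The same two-point argument applies to the growth factor, since $\lambda_p(1;P)\le-c$ and $\lambda_p(1;P')\ge c$.

Now let $\phi''\equiv m$. Differences evolve by i.i.d. matrices $J_t=\mathrm{Id}-\gamma mz_tz_t^\top$. The parameter $L_p^\ell$ is comparable to $\mathbb E\|J_\ell\cdots J_1\|^p$, with constants depending only on $d$ and $p$.

By [11, Theorem 2.1], $\lim_\ell(\mathbb E\|J_\ell\cdots J_1\|^p)^{1/\ell}$ is weakly continuous on the probability laws supported in a fixed ball of matrices. This set of laws is compact, so the functional is uniformly continuous in the bounded Lipschitz metric. Empirical laws on a compact set converge in that metric, in probability, uniformly over the true law. The plug-in estimator is therefore uniformly consistent, which proves part 2.

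For part 1, we recall the mean-square calculation behind [4, 12]. The map $S\mapsto\mathbb E[J_1SJ_1]$ on symmetric matrices is self-adjoint and preserves the positive semidefinite cone. Its spectral radius $e^{\lambda_2}$ is therefore its largest eigenvalue. Its quadratic form is
$$\operatorname{tr}S^2-2\gamma m\,\mathbb E|Sz|^2+\gamma^2m^2\,\mathbb E(z^\top Sz)^2 .$$
It follows that
$$\frac2{m\,\gamma_\infty(P)}=\max_{S=S^\top\ne0}\frac{\mathbb E(z^\top Sz)^2}{\mathbb E|Sz|^2}.$$
On $\mathcal P(R,\mu)$, the denominator is at least $\mu\operatorname{tr}S^2$ and the maximum lies in $[\mu,R^2]$. Substituting the empirical second and fourth moments gives a uniformly consistent estimator. □
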